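# Sharp Thresholds on the Number of Negative Samples for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning trains an encoder to tell a positive sample from $K$ negatives while an attacker perturbs the anchor. Known generalization bounds grow only with $\log K$, so exponentially many negatives are affordable in terms of data. We ask how many negatives the adversarial risk itself can tolerate. For inputs with $D$ independent, identically distributed discrete coordinates and any $\ell_p$-attack, we show that the answer is $e^{(C+o(1))D}$, and we characterize $C$. Beyond this threshold, no encoder asymptotically improves on the hinge risk of the zero map. Without attacks or norm constraints, $C$ is the mutual information between two views of a coordinate, whether one uses a shared encoder, two encoders, or a rule that inspects all candidates jointly. Under attack these three thresholds separate. In particular, there is an $\ell_\infty$ problem on which no similarity score beats the zero map with even one negative, although comparing candidates in pairs succeeds with exponentially many.

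## 1 Introduction

Contrastive learning fits a representation by asking it to match an anchor $x$ with a related sample $x^+$ rather than with unrelated samples $x_1^-,\dots,x_K^-$ (van den Oord et al., 2018; Arora et al., 2019). Adversarial contrastive learning (ACL) requires the match to survive a worst-case perturbation of the anchor. Large values of $K$ are common in practice, and the role of $K$ has become a central theoretical question.

Zou & Liu (2023) gave generalization bounds for ACL, and Ghanooni et al. (2024) reduced their dependence on $K$ to a logarithm. The latter bounds remain useful with polynomially many training tuples even when $K$ is exponential in the input dimension. However, they compare the population risk with the empirical risk, and do not say whether either can be small. This matters because their attacker chooses the perturbation *after seeing the negatives*. Every new negative is both another competitor and another target.

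We therefore ask for the largest $K$ at which some representation still has small adversarial risk. Our contributions are as follows.

- We determine the exact exponential threshold for a shared encoder, for two encoders, and for arbitrary selection rules. Each is the least information that an attack needs in order to create a particular symmetry between the positive and a negative. The converses allow any architecture, dimension and norm.
- We show that linear features attain the threshold for two encoders. For norm-bounded shared encoders with the hinge loss, the setting of Ghanooni et al. (2024), the optimal risk jumps from $0$ to $1$ at a rate given by a semidefinite hierarchy.
- We show that an attack separates the thresholds. Scoring candidates one at a time can reduce a positive threshold to zero, and so can sharing the encoder.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops the main theorem, Section 5 treats linear and nonlinear features, and Section 6 gives the separations. The proofs are in Section 7 and the appendix, and Section 8 concludes.

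## 2 Related work

**Contrastive Learning** The latent class model is due to Arora et al. (2019). The dependence of generalization on $K$ was sharpened by Lei et al. (2023) and, for InfoNCE-type losses, by Li et al. (2026) and Whiteley (2026). Without an attacker, our question is random coding in disguise, and the answer is the identification capacity of Willems et al. (2003), a mutual information. Bangachev et al. (2026) study how embedding dimension limits retrieval. The obstructions found here persist in every dimension.

**Adversarial Robustness** Zou & Liu (2023) and Ghanooni et al. (2024) bound the estimation error of ACL. Recent advances in robust PAC learning also concern estimation (Montasser, 2026; Hanneke & Shaeiri, 2026). The best achievable robust risk has been characterized for classification through optimal transport (Bhagoji et al., 2019; García Trillos et al., 2023). There, the classifier is designed for a fixed set of classes. An encoder must score each candidate without seeing the others, and we determine the cost of that restriction.

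**Adversarial Channels** The closest mathematics is in coding theory, surveyed by Dey et al. (2024). Wang et al. (2019) and Zhang et al. (2019) give Gilbert–Varshamov rates against general omniscient adversaries without random noise. When $x=x^+$, our threshold for arbitrary rules reduces to a rate of that kind. Pairwise decoding and symmetrization come from the theory of arbitrarily varying channels (Csiszár & Körner, 1981b; Csiszár & Narayan, 1988), and our treatment of arbitrary rules adapts them. Csiszár & Körner (1981a) give achievable rates for a prescribed decoding score, and Csiszár & Narayan (1989) study when simple decoders suffice. Our main additions are the exact optima over *all* scores and over *all* shared encoders, against an attacker who sees both the candidates and the realized noise.

## 3 Problem Formulation

### 3.1 Contrastive Representation Learning

Let $\mathcal A$ be a finite alphabet, such as a set of pixel values or patches, and let $\mathcal X=\mathcal A^D$. We use the latent class model with an independent class $\zeta\sim\rho$ for each coordinate. Two views of a coordinate then have the joint law
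$$P(a,a')=\mathbb E_{\zeta\sim\rho}[\mathcal D_\zeta(a)\mathcal D_\zeta(a')].$$
The matrix $P$ is symmetric and positive semidefinite. Write $\mu$ for its marginal. A tuple $\omega=(x,x^+,x_1^-,\dots,x_K^-)$ consists of $(x,x^+)\sim P^{\otimes D}$ and independent negatives $x_k^-\sim\mu^{\otimes D}$. We call $x^+,x_1^-,\dots,x_K^-$ the *candidates*.

There are three ways to select among them.

- A *shared encoder* $f:\mathcal X\to\mathbb R^d$ uses the score $s(y,z)=f(y)^Tf(z)$.
- *Two encoders* use $s(y,z)=f(y)^Tg(z)$. The dimension is unrestricted, so every score $s:\mathcal X^2\to\mathbb R$ has this form.
- A *listwise rule* receives the anchor and the unordered multiset of candidates, and returns one candidate.

### 3.2 Adversarial Contrastive Representation Learning

Fix a cost $c:\mathcal A^2\to[0,\infty)$ with $c(a,a)=0$, and a budget $b\ge0$. The attacker may replace the anchor by any element of
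$$A(x)=\Big\{y\in\mathcal X:\sum_{j=1}^Dc(x_j,y_j)\le bD\Big\}.$$
The $\ell_\infty$-attack of radius $\beta$ has $c(a,a')=\mathbf 1\{|a-a'|>\beta\}$ and $b=0$. The $\ell_p$-attack of radius $\beta D^{1/p}$ has $c(a,a')=|a-a'|^p$ and $b=\beta^p$.

**Definition 3.1** (Adversarial risk and error). The margin of a score $s$ is
$$\gamma_s(\omega)=\min_{y\in A(x)}\min_{k\in[K]}\big(s(y,x^+)-s(y,x_k^-)\big).$$
Its hinge risk is $L(s)=\mathbb E(1-\gamma_s)_+$, and its error is $\mathrm{Err}(s)=\mathbb P(\gamma_s\le0)$. The error of a listwise rule is the probability that some $y\in A(x)$ makes its output equal to a negative.

For a shared encoder, $L$ is the adversarial contrastive risk of Ghanooni et al. (2024). We always have $\mathrm{Err}\le L$, and the zero map has $L=1$.

Logarithms are natural. Asymptotic statements refer to $D\to\infty$ with $P,c,b$ and all rates fixed. The constants in $\Omega(D)$ do not depend on $K$ or on the encoder.

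## 4 Thresholds on the Number of Negatives

The *type* of a tuple of strings is the empirical joint distribution of their letters. We describe an attack by a law of four letters: the anchor $X$, the positive $Z$, the perturbed anchor $Y$, and the targeted negative $Z'$. Subscripts denote marginals, and laws on $\mathcal A^2$ are treated as matrices.

**Definition 4.1** (Attack profile). A *profile* is a law $Q$ of $(X,Z,Y,Z')$ with $Q_{XZ}=P$, $Z'\in\operatorname{supp}\mu$ and $\mathbb Ec(X,Y)\le b$. Its *price* is
$$J(Q)=\mathrm{KL}(Q_{XZZ'}\,\|\,P\otimes\mu)=I(Z';X,Z)+\mathrm{KL}(Q_{Z'}\,\|\,\mu).$$
We write $\mathcal Q_r$ for the set of profiles of price at most $r$.

The price is continuous and convex, so $\mathcal Q_r$ is compact and convex.

**Definition 4.2** (Paths and cycles). Laws $Q^1,\dots,Q^m$ on $\mathcal A^4$ form a *path* of length $m$ if each consecutive pair is joined by one of two links:
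$$Q^{l+1}_{YZ}=Q^l_{YZ'}\quad\text{(direct)},\qquad\qquad Q^{l+1}_{YZ}=(Q^l_{YZ'})^T\quad\text{(swapped)}.$$
They form a *cycle* if $Q^m$ is also linked to $Q^1$.

**Definition 4.3** (Thresholds). With all laws ranging over profiles, set
$$\begin{aligned}
C_{\rm list}&=\min\{J(Q):(Y,Z,Z')\overset d=(Y,Z',Z)\},\\
C_{\rm two}&=\min\{J(Q):(Y,Z)\overset d=(Y,Z')\},\\
C_{\rm sh}&=\inf\{\max_lJ(Q^l):m\ge1,\ Q^1,\dots,Q^m\text{ is a cycle}\}.
\end{aligned}$$

Given $Y$, the first condition says that the move $Z\to Z'$ is reversible, and the second says only that it is stationary. A stationary profile is a cycle of length one, so $C_{\rm sh}\le C_{\rm two}\le C_{\rm list}$.

The analysis has two parts. Lemmas 4.1 and 4.2 identify $\mathcal Q_r$ with the attacks that $e^{rD}$ negatives make available. Lemmas 4.3 and 4.4 show that cycles are exactly what prevents a symmetric score from resisting all of them.

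**Lemma 4.1.** Let $r\ge0$, $\eta>0$ and $K\le e^{rD}$. With probability $1-e^{-\Omega(D)}$, for every $k$ and every $y\in A(x)$, the type of $(x,x^+,y,x_k^-)$ is within $\ell_1$-distance $\eta$ of $\mathcal Q_r$.

For the other direction, define the *planted model* of a profile $Q$. Draw $\kappa$ uniformly from $[K]$, draw $(x,x^+,y,x_\kappa^-)\sim Q^{\otimes D}$, and draw the other negatives independently from $\mu^{\otimes D}$.

**Lemma 4.2.** Let $0\le r_0<r$ and $\theta\in(0,1)$. There is a sequence $\epsilon_D=e^{-\Omega(D)}$ with the following property. For every $K\ge e^{rD}$ and every $Q\in\mathcal Q_{r_0}$ with $\mathbb E_Qc\le(1-\theta)b$, the planted model has an event $E$ of probability at least $1-\epsilon_D$ such that
$$\mathbb E\max_{k\in[K]}\max_{y\in A(x)}\Phi(\omega,k,y)\ \ge\ (1-\epsilon_D)\,\mathbb E_{\rm pl}\big[\Phi(\omega,\kappa,y)\mathbf 1_E\big]$$
for every function $\Phi\ge0$.

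An unbounded score could exploit the exponentially rare event $E^c$, so an identity between expected scores is not enough for a converse. The next lemma supplies an identity that holds pointwise.

**Lemma 4.3.** For every cycle $Q^1,\dots,Q^m$ there are a multiple $N$ of $m$ and random quadruples $(X_l,Z_l,Y_l,Z_l')$, indexed by $l\in\mathbb Z_N$, whose laws run periodically through the cycle. Almost surely, $(Y_{l+1},Z_{l+1})$ equals $(Y_l,Z_l')$ at each direct link and $(Z_l',Y_l)$ at each swapped link.

Thus the score differences of a symmetric score sum to zero around the cycle. When no cycle is affordable, we can instead build a symmetric score that decreases under every available attack.

**Lemma 4.4.** If $0\le r<C_{\rm sh}$, there are $\eta>0$ and a bounded nonnegative function $V$ on laws on $\mathcal A^2$, with $V(u)=V(u^T)$, such that every law $Q$ within distance $\eta$ of $\mathcal Q_r$ satisfies
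$$V(Q_{YZ})\ge V(Q_{YZ'})+1\qquad\text{and}\qquad Q(Y\ne Z')>0.$$

These lemmas give the main result.

**Theorem 4.1.** Fix $r\ge0$.

1. *Two encoders.* If $r<C_{\rm two}$ and $K\le e^{rD}$, some score has $L\le e^{-\Omega(D)}$. If $r>C_{\rm two}$ and $K\ge e^{rD}$, every score has $L\ge1-e^{-\Omega(D)}$ and $\mathrm{Err}=\Omega(1)$.
2. *Shared encoder.* If $r<C_{\rm sh}$ and $K\le e^{rD}$, some shared encoder has zero adversarial hinge loss with probability $1-e^{-\Omega(D)}$. If $r>C_{\rm sh}$ and $K\ge e^{rD}$, every shared encoder has $L\ge1-e^{-\Omega(D)}$ and $\mathrm{Err}=\Omega(1)$.
3. *Listwise rules.* If $r<C_{\rm list}$ and $K\le e^{rD}$, some rule has error $e^{-\Omega(D)}$. If $r>C_{\rm list}$ and $K\ge e^{rD}$, every rule has error at least $\frac12-e^{-\Omega(D)}$.

**Remark.** Without an attack, all three thresholds equal $I(X;Z)$. This is Proposition 6.2 with $\pi$ the identity. In general, $C_{\rm two}$ and $C_{\rm list}$ are convex programs in $|\mathcal A|^4$ variables. By Lemma A.1, finitely many convex programs determine $C_{\rm sh}$ to any prescribed accuracy.

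**Remark.** Part 2 makes $C_{\rm sh}$ the exact threshold for vanishing error, and for vanishing hinge risk when the loss is truncated at a constant $B\ge1$. Its construction uses exponential dimension and norm, and does not control the untruncated risk. Section 5.2 treats that risk under a norm bound.

## 5 Applications

We now ask which features attain the thresholds.

### 5.1 Linear Features

Let $e_a$ be the one-hot vector of $a\in\mathcal A$. For $W\in\mathbb R^{\mathcal A\times\mathcal A}$, the encoders $f(y)=D^{-1/2}(e_{y_j})_{j}$ and $g(z)=D^{-1/2}(We_{z_j})_j$ are linear in the one-hot input. Their score is
$$s_W(y,z)=\frac1D\sum_{j=1}^DW(y_j,z_j).$$

**Corollary 5.1.** For every $0\le r<C_{\rm two}$ there is a matrix $W$, independent of $D$, such that $L(s_W)\le e^{-\Omega(D)}$ whenever $K\le e^{rD}$. If $b=0$ and $C_{\rm two}=0$, then $L(s)\ge1$ for every score and all $D,K\ge1$.

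Under an $\ell_\infty$-attack there are therefore only two possibilities. Either linear features handle exponentially many negatives, or no pair of encoders improves on the zero map with a single negative.

**Remark.** The loss of $s_W$ is $2$-Lipschitz in the entrywise maximum norm of $W$. By a standard covering argument, empirical risk minimization on $n$ tuples over a large enough fixed box has expected risk $e^{-\Omega(D)}+O(n^{-1/2})$. Learned encoders thus have the same threshold.

### 5.2 Nonlinear Features

We next consider arbitrary shared encoders with $\sup_x\|f(x)\|_2\le R$. This covers the class $\{f:\|f(\cdot)\|_1\le R\}$ of Ghanooni et al. (2024), including their deep networks. Write $\operatorname{sym}M=(M+M^T)/2$, and for $t\ge1$ define
$$\Gamma_t(Q)=\operatorname{sym}\big(Q_{YZ'}^{\otimes t}-Q_{YZ}^{\otimes t}\big),$$
$$C_t=\inf\{r\ge0:\operatorname{conv}\Gamma_t(\mathcal Q_r)\text{ contains a positive semidefinite matrix}\},\qquad C_{\rm bd}=\sup_tC_t.$$

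**Theorem 5.1.** If $0\le r<C_{\rm bd}$ and $K\le e^{rD}$, there is a shared encoder with $L\le e^{-\Omega(D)}$. Its features are polynomials of constant degree in the one-hot input, its $\ell_2$-norm is $O(1)$, and its dimension and $\ell_1$-norm are polynomial in $D$.

If $r>C_{\rm bd}$ and $K\ge e^{rD}$, every shared encoder of norm at most $R$ satisfies
$$L\ge1-(1+R^2)e^{-\Omega(D)}.$$

So the best risk at subexponential norm jumps from $0$ to $1$ at $C_{\rm bd}$, and no network of such norm has a higher threshold than polynomial features. Comparison with Theorem 4.1 gives $C_{\rm bd}\le C_{\rm sh}$.

## 6 Examples

### 6.1 Scores Versus Comparisons

Take $\mathcal A=\{0,1,2,3,4\}$ and the $\ell_\infty$-attack of radius $1$. Clean pixels lie in $\{0,2,4\}$, with $P(a,a)=1/5$ and $P(a,a')=1/15$ for $a\ne a'$. This is a latent class model: with probability $2/5$ the class fixes a uniformly chosen value, and otherwise the two views are independent and uniform.

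**Proposition 6.1.** For all $D,K\ge1$, every score has $L\ge1$ and $\mathrm{Err}\ge1/6$. A listwise rule based on pairwise comparisons has error at most $Ke^{-0.004D}$. Hence $C_{\rm two}=0<C_{\rm list}$. Both bounds also hold for real perturbations with $\|\delta\|_\infty\le1$.

The perturbed anchor therefore retains enough information to identify its partner among exponentially many candidates, but no similarity score can use it reliably. The obstruction is a Condorcet cycle. Three clean values are necessary, since a stationary chain on two states is reversible.

### 6.2 One Encoder Versus Two

Let $\pi$ be any map on $\mathcal A$, and let the attacker replace each letter by any letter with the same image. Thus $\pi(a)$ is the robust part of $a$.

**Proposition 6.2.** For this attack,
$$C_{\rm sh}=I(\pi(X);\pi(Z)),\qquad C_{\rm two}=C_{\rm list}=I(\pi(X);Z).$$

Although the candidates are clean, a shared encoder gains no rate from their fragile parts. Two encoders do.

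The ratio can be arbitrarily large. Take $\mathcal A=\{0,1,3,4\}$ and $\ell_\infty$-radius $1$. A letter consists of a robust sign, which selects $\{0,1\}$ or $\{3,4\}$, and a fragile sign, which selects an element of that pair. Let the class $\zeta$ be a uniform sign, let the fragile sign equal $\zeta$, and let the robust sign have conditional mean $\alpha\zeta$. Two uniform signs with correlation $t$ have mutual information $t^2/2+O(t^4)$. Hence $C_{\rm two}\sim\alpha^2/2$ and $C_{\rm sh}\sim\alpha^4/2$ as $\alpha\to0$.

### 6.3 Additive Noise Sets

Let $\mathcal A$ be a finite abelian group and let $X=Z$ be uniform. The attacker adds to each coordinate an element of a set $\mathcal B\ni0$.

**Proposition 6.3.** For this attack,
$$C_{\rm two}=C_{\rm list}=\log\frac{|\mathcal A|}{|\mathcal B-\mathcal B|},\qquad C_{\rm sh}=\log\frac{|\mathcal A|}{\max\{|\mathcal B-\mathcal B|,|\mathcal B+\mathcal B|\}}.$$

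The table gives three instances. The second uses a known set with more sums than differences (see Zhao, 2010, for such sets).

| Group | Noise set | Differences | Sums | $C_{\rm two}$ | $C_{\rm sh}$ |
|---|---|---|---|---|---|
| $\mathbb Z_7$ | $\{0,1,3\}$ | 7 | 6 | $0$ | $0$ |
| $\mathbb Z_{12}$ | $\{0,1,2,4,5,9\}$ | 11 | 12 | $\log\frac{12}{11}$ | $0$ |
| $\mathbb Z_7\times\mathbb Z_{12}$ | their product | 77 | 72 | $\log\frac{12}{11}$ | $\log\frac{12}{11}$ |

In the second row, sharing the encoder destroys the entire rate. In the third, two independent blocks that each have $C_{\rm sh}=0$ together support exponentially many negatives.

## 7 Proofs

### 7.1 Proofs of Results in Section 5

We use the following *slack reduction* here and in the appendix. Let $Q^0$ be the profile with $Y=X$ and $Z'=Z$. It has zero cost, is reversible, and satisfies $Q^0_{YZ}=Q^0_{YZ'}=P=P^T$. Put $\widetilde Q=(1-\theta)Q+\theta Q^0$. By convexity,
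$$\mathbb E_{\widetilde Q}\,c\le(1-\theta)b,\qquad J(\widetilde Q)\le J(Q)+\theta\log|\mathcal A|.\tag{1}$$
The map $Q\mapsto\widetilde Q$ preserves reversibility and both kinds of link.

*Proof of Corollary 5.1.* For $r<C_{\rm two}$, the compact convex set $\{Q_{YZ}-Q_{YZ'}:Q\in\mathcal Q_r\}$ does not contain zero. Strict separation and scaling give $W$ with $\langle W,Q_{YZ}-Q_{YZ'}\rangle\ge2$ on $\mathcal Q_r$. This expression is at least $1$ on a neighborhood of $\mathcal Q_r$.

Evaluated at the type of $(x,x^+,y,x_k^-)$, it equals $s_W(y,x^+)-s_W(y,x_k^-)$. By Lemma 4.1, the loss vanishes with probability $1-e^{-\Omega(D)}$. It is always at most $1+2\max|W|$, which proves the first claim.

If $C_{\rm two}=0$, some profile has $Q_{XZZ'}=P\otimes\mu$ and $Q_{YZ}=Q_{YZ'}$. Generate $y$ by applying $Q(Y\mid X,Z,Z')$ independently to the coordinates of $(x,x^+,x_1^-)$. Since $b=0$, we have $y\in A(x)$ almost surely. Moreover $(y,x^+)\overset d=(y,x_1^-)$, so
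$$L(s)\ge\mathbb E[1+s(y,x_1^-)-s(y,x^+)]=1.\qquad\square$$

*Proof of Theorem 5.1.* Suppose $r<C_t$ for some $t$. The compact convex set $\operatorname{conv}\Gamma_t(\mathcal Q_r)$ is disjoint from the positive semidefinite cone. That cone is closed and self-dual, so separation gives $M\succeq0$ with $\langle M,\Gamma_t(Q)\rangle\le-2$ on $\mathcal Q_r$. Factor $M(a,a')=\phi(a)^T\phi(a')$ for $a,a'\in\mathcal A^t$, and set
$$f(x)=D^{-t/2}\big(\phi(x_{j_1},\dots,x_{j_t})\big)_{(j_1,\dots,j_t)\in[D]^t}.$$
This encoder has the stated degree, dimension and norms. If $(y,z)$ has type $T$, then $f(y)^Tf(z)=\langle M,T^{\otimes t}\rangle$. By continuity and Lemma 4.1, the margin is at least $1$ with probability $1-e^{-\Omega(D)}$. The loss is uniformly bounded, so $L\le e^{-\Omega(D)}$.

For the converse, fix $C_{\rm bd}<r_1<r_0<r$ and $\theta\in(0,1)$ with $r_1+\theta\log|\mathcal A|\le r_0$. Since $C_D<r_1$, there are profiles $Q_i\in\mathcal Q_{r_1}$ and convex weights $\alpha_i$ with $\sum_i\alpha_i\Gamma_D(Q_i)\succeq0$. Summing out one coordinate gives
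$$(I\otimes\mathbf 1^T)\,\Gamma_{t+1}(Q)\,(I\otimes\mathbf 1)=\Gamma_t(Q).$$
Hence $H_t=\sum_i\alpha_i\Gamma_t(Q_i)\succeq0$ for all $t\le D$.

Expand the tensor powers in $\sum_i\alpha_i\Gamma_D(\widetilde Q_i)$. The result is a nonnegative combination of matrices $H_t\otimes P^{\otimes(D-t)}$, up to permutations of coordinates. It is positive semidefinite because $P\succeq0$.

The score matrix $s$ of a shared encoder is also positive semidefinite, so $\langle s,\Gamma_D(\widetilde Q_i)\rangle\ge0$ for some $i$. In the planted model of this $\widetilde Q_i$, the function
$$\Phi(\omega,k,y)=\big(1+s(y,x_k^-)-s(y,x^+)\big)_+$$
therefore has mean at least $1$. It is at most $1+2R^2$. By (1) and Lemma 4.2,
$$L\ge(1-\epsilon_D)\big(1-(1+2R^2)\epsilon_D\big)\ge1-2(1+R^2)\epsilon_D.\qquad\square$$

### 7.2 Proofs of Results in Section 6

*Proof of Proposition 6.1.* Draw $Z'\sim\mu$ independently of $(X,Z)$. Set $Y=3$ if $X=4$, or if $X=2$ and $Z'>Z$. Otherwise set $Y=1$. Then $|Y-X|=1$. With rows and columns ordered $0,2,4$,
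$$\big(\mathbb P(Y=3\mid Z=z,Z'=z')\big)_{z,z'}=\frac15\begin{pmatrix}1&2&2\\1&1&4\\3&3&3\end{pmatrix}.$$
The row sums and column sums of the integer matrix are both $5,6,9$. As $(Z,Z')$ is uniform, $Q_{YZ}=Q_{YZ'}$. The price is zero, so Corollary 5.1 gives $L\ge1$.

Apply the construction in the proof of Lemma 4.3 to this profile. Its edges $(y,z)\to(y,z')$ keep $y$ fixed, so simple cycles have length at most $3$ and we may take $N=6$. Using $D$ independent copies gives six attacked instances, each with the true law of an anchor, a positive and one negative. Their score differences sum to zero, so at least one instance is an error. Thus $\mathrm{Err}\ge1/6$. Allowing real perturbations can only increase $L$ and $\mathrm{Err}$.

To compare two candidates, use only the coordinates where one has value $0$ and the other has value $4$. Each such coordinate votes for the candidate closer to $y_j$, and abstains on a tie. Return the candidate that beats all the others, if there is one, and otherwise any candidate.

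In a comparison between $x^+$ and a negative, a coordinate is used with probability $2/9$. Given that it is used, $x_j=x_j^+$ with probability $3/5$, and then it votes correctly under every real perturbation of size at most $1$. Count all other used coordinates as wrong votes. A union bound over the negatives and Chernoff's inequality bound the error by
$$K\inf_{\lambda>0}\Big(\frac79+\frac29\cdot\frac{3e^{-\lambda}+2e^{\lambda}}5\Big)^D=K\Big(\frac{35+4\sqrt6}{45}\Big)^D\le Ke^{-0.004D}.\qquad\square$$

*Proof of Proposition 6.2.* Write $S=\pi(X)$. Every profile has $\pi(Y)=S$.

If $Q_{YZ}=Q_{YZ'}$, then $(S,Z')\overset d=(S,Z)$, so $J(Q)\ge I(S;Z)$. Conversely, let $Y$ be a fixed representative of $\pi^{-1}(S)$, and use fresh randomness to draw $Z'$ from the law of $Z$ given $S$. This profile is reversible and has price $I(S;Z)$. That determines $C_{\rm two}$ and $C_{\rm list}$.

The law of $(S,\pi(Z))$ is symmetric and is the same for all profiles. Either kind of link therefore forces $(S,\pi(Z'))$ to have this law. Hence $C_{\rm sh}\ge I(S;\pi(Z))$.

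For equality, use fresh randomness to draw $(Y,\bar Z)$ from $P$ conditioned on $\pi(Y)=S$. Then draw $Z'$ from $\mu$ conditioned on $\pi(Z')=\pi(\bar Z)$. We have $Z'\sim\mu$ and the Markov chain $(X,Z)\to S\to\pi(Z')\to Z'$, so the price is $I(S;\pi(Z))$. Furthermore,
$$Q_{YZ}(y,z)=\mathbb P\big(\pi(X)=\pi(y),\,Z=z\big)\,\mu(y\mid\pi(y)),$$
$$Q_{YZ'}(y,z)=\mathbb P\big(X=y,\,\pi(Z)=\pi(z)\big)\,\mu(z\mid\pi(z)).$$
These matrices are transposes because $P$ is symmetric. The profile is thus a cycle of length one. $\square$

*Proof of Proposition 6.3.* Every profile has $Y-Z\in\mathcal B$. A direct link out of a profile forces $Y-Z'\in\mathcal B$, so $Z'-Z\in\mathcal B-\mathcal B$. A swapped link forces $Z'-Y\in\mathcal B$, so $Z'-Z\in\mathcal B+\mathcal B$. If $Z'-Z$ lies in a set $H$ almost surely, then $J\ge\log(|\mathcal A|/|H|)$. This proves the lower bounds.

For either sign, choose $(U,U')\in\mathcal B^2$ independently of $Z$ so that $U\pm U'$ is uniform on $\mathcal B\pm\mathcal B$. Swapping $U$ and $U'$ with probability $1/2$ preserves this property, so we may take them exchangeable. Set $Y=Z+U$ and $Z'=Y\pm U'$. The price is $\log(|\mathcal A|/|\mathcal B\pm\mathcal B|)$, and $Y$ is uniform and independent of $(U,U')$.

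With the minus sign, $(Y,Z,Z')=(Y,Y-U,Y-U')$ is reversible. With the plus sign, $(Z',Y)=(Y+U',Y)\overset d=(Z+U,Z)=(Y,Z)$, which is a cycle of length one. $\square$

## 8 Conclusion

We determined how many negatives adversarial contrastive learning can tolerate on discrete product data. The answer depends on how candidates are compared. To defeat an arbitrary rule, the attacker needs a reversible profile. A stationary profile already defeats every score, and a cycle up to transposition defeats every shared encoder. More training data cannot close the resulting gaps.

We have not treated dependent or continuous coordinates. We also leave open whether cycles of length one always suffice for $C_{\rm sh}$, and whether the hierarchy defining $C_{\rm bd}$ stops at a finite level.

## A Appendix

This appendix proves the results of Section 4.

### A.1 Proofs of Lemma 4.1 and Lemma 4.2

We use the standard bound on types (Csiszár & Körner, 2011, Chapter 2). If $T$ is the type of $D$ independent draws from a law $\nu$ on $q$ points, then
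$$\mathbb P\big(\mathrm{KL}(T\|\nu)>a\big)\le(D+1)^qe^{-aD}.\tag{2}$$

*Proof of Lemma 4.1.* For $\theta>0$, let $\mathcal G_\theta$ consist of the laws on $\mathcal A^4$ satisfying
$$\mathrm{KL}(Q_{XZ}\|P)\le\theta,\qquad\mathrm{KL}(Q_{XZZ'}\|P\otimes\mu)\le r+\theta,\qquad\mathbb E_Qc\le b.$$
These compact sets decrease to $\mathcal Q_r$ as $\theta\downarrow0$. Hence one of them lies within distance $\eta$ of $\mathcal Q_r$. Fix that $\theta$.

Apply (2) to $(x,x^+)$ and to each of the $K$ triples $(x,x^+,x_k^-)$. The first two constraints then hold for all $k$, except with probability at most $2(D+1)^{|\mathcal A|^3}e^{-\theta D}$. They do not involve $y$. The third holds for every $y\in A(x)$. $\square$

*Proof of Lemma 4.2.* We use a truncated form of the likelihood encoder (Song et al., 2016). Fix $r_0<r'<r$, and put $M=e^{r'D}$ and $\xi=(M/K)^{1/3}\le e^{-(r-r')D/3}$. Define
$$w_k=\frac{Q_{XZZ'}^{\otimes D}(x,x^+,x_k^-)}{(P\otimes\mu)^{\otimes D}(x,x^+,x_k^-)},\qquad\Sigma=\sum_{k=1}^Kw_k\mathbf 1\{w_k\le M\},$$
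$$E=\{w_\kappa\le M,\ \ y\in A(x),\ \ \Sigma\le(1+2\xi)K\}.$$
The planted probability of $(\omega,k,y)$ is $\mathbb P(\omega)\,(w_k/K)\,Q^{\otimes D}(y\mid x,x^+,x_k^-)$. Consequently,
$$\mathbb E_{\rm pl}[\Phi\mathbf 1_E]\le\mathbb E\Big[\mathbf 1\{\Sigma\le(1+2\xi)K\}\,\frac\Sigma K\,\max_{k,\,y\in A(x)}\Phi\Big]\le(1+2\xi)\,\mathbb E\max_{k,\,y\in A(x)}\Phi.$$
It remains to check the three conditions in $E$, uniformly in $Q$.

First, let $T$ be the type of $(x,x^+,x_\kappa^-)$. Then
$$D^{-1}\log w_\kappa=\mathrm{KL}(T\|P\otimes\mu)-\mathrm{KL}(T\|Q_{XZZ'})\le\mathrm{KL}(T\|P\otimes\mu).$$
The last expression is uniformly continuous on laws supported in $\operatorname{supp}(P\otimes\mu)$, and is at most $r_0$ at $Q_{XZZ'}$. Hoeffding's inequality for the entries of $T$ gives $w_\kappa\le M$ with probability $1-e^{-\Omega(D)}$.

Second, if $b=0$, then $y\in A(x)$ almost surely. If $b>0$, this holds with probability $1-e^{-\Omega(D)}$ by Hoeffding's inequality, since the mean cost is at most $(1-\theta)b$.

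Third, condition on $(x,x^+,\kappa)$. The $K-1$ unplanted terms of $\Sigma$ are independent, lie in $[0,M]$, and have mean at most $1$. Their sum has variance at most $KM$. By Chebyshev's inequality, it exceeds $(1+\xi)K$ with probability at most $M/(\xi^2K)=\xi$. The planted term is at most $M\le\xi K$. $\square$

### A.2 Proofs of Lemma 4.3 and Lemma 4.4

*Proof of Lemma 4.3.* We first build one traversal of the cycle. Draw the first quadruple from $Q^1$. Given quadruple $l$, define $(Y_{l+1},Z_{l+1})$ as its link prescribes. For $l<m$, draw the remaining two letters from $Q^{l+1}$ conditioned on this pair. By induction, quadruple $l$ has law $Q^l$. The endpoints $F=(Y_1,Z_1)$ and $F'=(Y_{m+1},Z_{m+1})$ both have law $Q^1_{YZ}$.

The joint law of $(F,F')$ is therefore a circulation on the directed graph with vertex set $\mathcal A^2$, loops allowed. It is a mixture of uniform distributions on the edges of simple directed cycles. Indeed, one can repeatedly follow positive edges until a vertex recurs, and subtract the smallest weight on the resulting cycle.

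Draw a directed cycle from this mixture, start at a uniform vertex $F_0$ on it, and follow it to obtain $F_1,F_2,\dots$. Each pair $(F_i,F_{i+1})$ has the law of $(F,F')$. Also $F_t=F_0$ for any common multiple $t$ of the possible cycle lengths, for example $t=(|\mathcal A|^2)!$. For each $0\le i<t$, draw a traversal conditioned on having endpoints $(F_i,F_{i+1})$. Concatenating these traversals proves the lemma with $N=mt$. $\square$

The proof of Lemma 4.4 follows the principle that absence of recurrence yields a Lyapunov function (Conley, 1978). What we need in addition is that approximate recurrence can be made exact at a small price.

**Lemma A.1.** For every $\epsilon>0$ there is $m$ such that, for every $r$, if $\mathcal Q_r$ contains a path of length $m$, then $\mathcal Q_{r+\epsilon}$ contains a cycle of length less than $m$.

*Proof.* By uniform continuity, choose $\theta>0$ so that profiles within distance $\theta$ have prices within $\epsilon$. Partition the laws on $\mathcal A^2$ into $n$ sets of $\ell_1$-diameter at most $\theta$, and take $m=2n+1$.

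Given a path, write $u_l=Q^l_{YZ}$, $v_l=Q^l_{YZ'}$ and $q_l=Q^l_Y$. The second marginal of every $u_l$ is $\mu$. A direct link implies $q_{l+1}=q_l$, and a swapped link implies $q_l=\mu$. Once $q_l$ differs from $\mu$, it therefore never changes again. So the sequence $(q_l)$ takes at most two values.

Three of the $u_l$ lie in one set of the partition. Hence there are $i<j$ with $q_i=q_j$ and $\|u_i-u_j\|_1\le\theta$. Put $v=u_i$ if the link from $j-1$ to $j$ is direct, and $v=u_i^T$ if it is swapped. Then $v$ has the same two marginals as $v_{j-1}$, and $\|v-v_{j-1}\|_1\le\theta$.

Under $Q^{j-1}$, conditionally on $Y$, maximally couple $Z'$ with a letter $Z''$ of law $v(\cdot\mid Y)$. These letters differ with probability at most $\theta/2$. The law $\widehat Q$ of $(X,Z,Y,Z'')$ is thus a profile within distance $\theta$ of $Q^{j-1}$. It satisfies $\widehat Q_{YZ}=u_{j-1}$ and $\widehat Q_{YZ'}=v$. Replacing the last member of $Q^i,\dots,Q^{j-1}$ by $\widehat Q$ gives the required cycle. $\square$

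*Proof of Lemma 4.4.* Choose $\epsilon>0$ with $r+\epsilon<C_{\rm sh}$, and take $m$ from Lemma A.1. Then $\mathcal Q_r$ contains no path of length $m$. Let $\mathcal Q_r^\eta$ be its closed $\eta$-neighborhood among all laws on $\mathcal A^4$. For small $\eta$, this set also contains no path of length $m$. Otherwise a convergent subsequence of paths, as $\eta\downarrow0$, would give one in $\mathcal Q_r$, since the link conditions are closed.

Next, no $Q\in\mathcal Q_r$ has $Y=Z'$ almost surely. Suppose one did. Use fresh randomness to draw $Z''$ from the law of $Z$ given $Y$. Then $(X,Z,Y,Z'')$ is a reversible profile with $Z''\sim\mu$. By data processing, its price is
$$I(Z'';X,Z)\le I(Y;X,Z)=I(Z';X,Z)\le r.$$
This contradicts $r<C_{\rm sh}\le C_{\rm list}$. By compactness, we can decrease $\eta$ so that $Q(Y\ne Z')>0$ throughout $\mathcal Q_r^\eta$.

Let $V(u)$ be the greatest length of a path in $\mathcal Q_r^\eta$ whose first member has $YZ$-marginal $u$ or $u^T$, with $V(u)=0$ if there is none. Then $0\le V<m$ and $V(u)=V(u^T)$. Any $Q\in\mathcal Q_r^\eta$ can be placed in front of a path counted by $V(Q_{YZ'})$. Hence $V(Q_{YZ})\ge V(Q_{YZ'})+1$. $\square$

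### A.3 Proof of Theorem 4.1

*Achievability for two encoders.* This is the first claim of Corollary 5.1, whose proof uses only Lemma 4.1.

*Achievability for a shared encoder.* Take $V$ and $\eta$ from Lemma 4.4, with $0\le V\le m$. Writing $T_{y,z}$ for the type of $(y,z)$, define
$$s(y,z)=V(T_{y,z})+m|\mathcal X|\,\mathbf 1\{y=z\}.$$
This matrix is symmetric and diagonally dominant with nonnegative diagonal. It is therefore positive semidefinite and factors as $f(y)^Tf(z)$.

On the event of Lemma 4.1, Lemma 4.4 applies to the type of every $(x,x^+,y,x_k^-)$ with $y\in A(x)$. It gives $y\ne x_k^-$, and hence
$$s(y,x^+)-s(y,x_k^-)\ge V(T_{y,x^+})-V(T_{y,x_k^-})\ge1.$$

*Achievability for listwise rules.* For $r<C_{\rm list}$, the compact convex set $\{Q_{YZZ'}-Q_{YZ'Z}:Q\in\mathcal Q_r\}$ does not contain zero. Let $h$ be its point of least Euclidean norm. Then $h(y,z,z')=-h(y,z',z)$, and on $\mathcal Q_r$,
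$$2\,\mathbb E_Qh(Y,Z,Z')=\langle h,Q_{YZZ'}-Q_{YZ'Z}\rangle\ge\|h\|_2^2>0.$$
Say that a candidate $z$ beats $z'$ if $\sum_jh(y_j,z_j,z_j')>0$. By Lemma 4.1, with probability $1-e^{-\Omega(D)}$ the positive beats every negative under every attack. By antisymmetry, it then differs from every negative and is the only candidate that beats all others. The rule returns that candidate when it exists, and otherwise any candidate.

*Converses for encoders.* In part 2, choose a cycle with all prices below $r$. In part 1, choose a stationary profile of price below $r$, viewed as a cycle with one direct link. By the slack reduction (1), we may assume that Lemma 4.2 applies to every member.

Take $D$ independent copies of the process in Lemma 4.3. This gives strings $(x_l,z_l,y_l,z_l')$, $l\in\mathbb Z_N$, each quadruple having the product law of its profile. Each link has the same kind in all coordinates. In part 1 all links are direct, and in part 2 the score is symmetric. In both cases, $s(y_l,z_l')=s(y_{l+1},z_{l+1})$. The differences $\Delta_l=s(y_l,z_l')-s(y_l,z_l)$ therefore sum to zero, so
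$$\sum_l(1+\Delta_l)_+\ge N,\qquad\sum_l\mathbf 1\{\Delta_l\ge0\}\ge1.\tag{3}$$

Extend each quadruple to a planted model by drawing an index and the remaining negatives. Let $E_l$ be its event from Lemma 4.2, so that $\mathbb P(\bigcap_lE_l)\ge1-N\epsilon_D$. For a nonnegative nondecreasing function $\varphi$, apply that lemma with $\Phi=\varphi(s(y,x_k^-)-s(y,x^+))$ and sum over $l$:
$$N\,\mathbb E\varphi(-\gamma_s)\ge(1-\epsilon_D)\,\mathbb E\Big[\mathbf 1_{\bigcap_lE_l}\sum_l\varphi(\Delta_l)\Big].$$
Taking the two functions in (3) yields
$$L(s)\ge(1-\epsilon_D)(1-N\epsilon_D),\qquad\mathrm{Err}(s)\ge\frac{(1-\epsilon_D)(1-N\epsilon_D)}N.$$
Since $N$ does not depend on $D$, $K$ or $s$, both converses follow.

*Converse for listwise rules.* Choose a reversible profile of price below $r$, and apply the slack reduction. In its planted model, exchanging $x^+$ and $x_\kappa^-$ preserves the joint law of $y$ and the candidates. It also leaves the input of the rule unchanged.

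The events $\{\text{output}=x^+\ne x_\kappa^-\}$ and $\{\text{output}=x_\kappa^-\ne x^+\}$ are therefore disjoint and equally likely. A correct answer requires the first, so the planted error is at least $1/2$. Apply Lemma 4.2 with $\Phi$ the indicator that the output on $y$ equals a negative. The adversarial error is at least $(1-\epsilon_D)(\frac12-\epsilon_D)$. $\square$
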